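\documentclass[a4paper,UKenglish,cleveref,thm-restate]{lipics-v2021}

\nolinenumbers
\hideLIPIcs

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\O}{\mathcal O}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\conv}{conv}

\title{Solving 4-Block Integer Linear Programs by Turning Congruences into Equations}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Solving 4-Block ILPs by Turning Congruences into Equations}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Mathematics of computing~Combinatorial optimization}
\keywords{4-block ILPs, integer hull, group relaxation, fixed-parameter tractability}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Lassota and Ligthart (2026) on 4-block integer linear programs with large coefficients outside the diagonal blocks. For $n$ bricks and $s$ global variables, their running time contains the factor $n^{s+\O(1)}$. Our proof gives $n^{\O(1)}$, so it also reproves the recent result that the problem is fixed-parameter tractable, due to Jansen, Ohnesorge, and Wambsganz and to Koutecký, Lassota, and Ligthart. The proof rests on one identity. Relax the equations of an $n$-fold system to congruences modulo a suitable number $M$, take the convex hull of the nonnegative integer solutions, and impose the equations again: the result is exactly the integer hull, and $M$ does not depend on $n$. We prove this by a pigeonhole argument that repairs one row at a time. Since the congruences are described by a network flow, a 4-block program reduces to one mixed-integer program with few integer variables per residue class. Beyond textbook linear programming, the proof needs only the standard norm bound for Graver bases and the Lenstra--Kannan algorithm.
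\end{abstract}

\section{Introduction}

A \emph{4-block} integer linear program (ILP) consists of $n$ small systems that interact only through a few global variables and a few global constraints. It has the form
\begin{equation}
    \begin{aligned}
        \min\bigl\{c_0^\top x_0+c_1^\top x_1+\dots+c_n^\top x_n\bigm\vert{}&Ax_0+B_1x_1+\dots+B_nx_n=b_0,\\
        &C_ix_0+D_ix_i=b_i\ \ \forall i\in[n],\\
        &x_0\in\Z_{\ge0}^s,\ x_1,\dots,x_n\in\Z_{\ge0}^t\bigr\},
    \end{aligned}
    \label{ilp:4B}\tag{4B}
\end{equation}
where $[n]=\{1,\dots,n\}$, all data are integral, and $A$, $B_i$, $C_i$, $D_i$ have sizes $m\times s$, $m\times t$, $d\times s$, $d\times t$. The vectors $x_1,\dots,x_n$ are the \emph{bricks}. To \emph{solve} a program is to return an optimal solution or to report correctly that it is infeasible or unbounded.

Our notation is that of Lassota and Ligthart~\cite{LL}. The number $\overline\Delta\ge1$ bounds the absolute values of the entries of all blocks, $\Delta\ge1$ bounds those of the $D_i$ only, and $L$ bounds the encoding length of each input number. The program is \emph{$B$-uniform} if all $B_i$ equal one matrix $B$. Subscripts of $\O$ list the parameters on which the hidden factor may depend, always in a computable way.

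Hemmecke, Köppe, and Weismantel~\cite{HKW} gave the first polynomial algorithm for fixed blocks. Chen et al.~\cite{CKXS} and Oertel, Paat, and Weismantel~\cite{OPW} brought the exponent of $n$ down to a quadratic function of the block dimensions. All of these results take $\overline\Delta$ as a parameter. Cslovjecsek et al.~\cite{CKLPP} and Eisenbrand and Rothvoss~\cite{ER} showed that $\Delta$ is enough in two special cases, the $B$-uniform \emph{$n$-fold} ILPs ($s=0$) and the \emph{2-stage stochastic} ILPs ($m=0$).

The main theorem of Lassota and Ligthart~\cite[Theorem~2]{LL} solves every $B$-uniform 4-block ILP in time $\O_{dst\Delta}(n^{s+\O(1)}\cdot m\cdot L^{\O(1)})$. Their proof splits each right-hand side $b_i-C_ix_0$ into small vectors, using the faithful decompositions of~\cite{CKLPP}. By reworking the proof of a vector rearrangement lemma~\cite{CEPVW}, they make this splitting affine in $x_0$ once a residue class and a face of a hyperplane arrangement are fixed. For each such choice they solve a configuration ILP.

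Jansen, Ohnesorge, and Wambsganz~\cite{JOW} and Koutecký, Lassota, and Ligthart~\cite{KLL} have since shown independently that the problem is fixed-parameter tractable (FPT); see~\cite[Proposition~9]{KLL} for the $B$-uniform case with large entries. The two proofs share three steps. The first is Ligthart's theorem~\cite{Lig} that $n$-fold polyhedra have the integer decomposition property after a bounded dilation. It is derived from the corresponding fact in fixed dimension, a balancing lemma, and the colorful Steinitz lemma, and it makes value functions midpoint convex on residue classes. The second step passes from midpoint convexity to convex extensibility in fixed dimension, using a result of Powers and Reznick~\cite{PR}. The third minimizes a penalized value function with the algorithm of Veselov et al.~\cite{VGZC}, calling an FPT algorithm for $n$-fold programs at every evaluation.

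\subsection{Contributions}

We give a direct proof of the main theorem of~\cite{LL}, in its stronger FPT form.

\begin{restatable}{theorem}{thmmain}
    There is an algorithm that solves every $B$-uniform 4-block ILP in time $\O_{dst\Delta}(n^{\O(1)}\cdot m\cdot L^{\O(1)})$.
    \label{thm:main}
\end{restatable}

The hidden factor is doubly exponential in the block dimensions, whereas that of~\cite{LL} is triply exponential. The proof needs no faithful decompositions, rearrangement lemma, or hyperplane arrangements, and none of the three steps above. In particular, it calls no $n$-fold algorithm. Its two external tools, a Graver norm bound and mixed-integer programming with few integer variables, are both already used in~\cite{LL}.

The structural work is done by \cref{lem:hull}, which recovers the integer hull of an $n$-fold system from its relaxation modulo a number that is independent of $n$. To our knowledge, this lemma is new. Its proof is short because it treats \emph{one row at a time}. In a single row, errors that average to zero can be cancelled in pairs, and the pigeonhole principle finds an exchange that does so while keeping the remaining rows correct modulo a smaller number.

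Standard preprocessing then gives the second theorem of Lassota and Ligthart~\cite[Theorem~3]{LL}, again without $s$ in the exponent (cf.~\cite[Corollary~8]{KLL}). As in those papers, rounding counts as one arithmetic operation.

\begin{restatable}{theorem}{thmstrong}
    There is an algorithm that solves every 4-block ILP with $\O_{dms\overline\Delta}(n^{\O(1)}\cdot t)$ arithmetic operations.
    \label{thm:strong}
\end{restatable}

Our contribution is the proof, not the running times. The algorithm of~\cite{KLL} is near-linear in $n$ and allows separable convex objectives, and we do not recover either feature.

Several ideas come from earlier work. Relaxing equations to congruences, and viewing the result as a path problem, goes back to Gomory's group relaxation~\cite{Gom}. Bell and Shapiro~\cite{BS} combined such relaxations with Lagrange multipliers and closed the duality gap of any bounded ILP with a group that depends on the instance. Guessing the residue of the global variables is due to Cslovjecsek et al.~\cite{CKLPP}. Eisenbrand and Rothvoss~\cite{ER} describe integer hulls affinely on each residue class and then solve a mixed-integer program. Our algorithm follows their plan. Their modulus depends on the number of variables, so they apply it to each brick separately and meet the global constraints only approximately. Averaging a list of solutions by pairwise conformal exchanges is how Ligthart~\cite{Lig} proves periodic convexity for matrices with few rows. Finally, handling a large $B$ by making $x_1+\dots+x_n$ a global variable follows~\cite{CCZ,Lig,KLL}.

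\Cref{sec:prelim} states the tools. \Cref{sec:algorithm} derives both theorems from \cref{lem:hull}, which is proved in \cref{sec:hull}.

\section{Preliminaries}
\label{sec:prelim}

Inequalities and congruences between vectors are coordinatewise. We write $h\sqsubseteq u$, and call $h$ \emph{conformal} to $u$, if each coordinate of $h$ lies between $0$ and the same coordinate of $u$. The \emph{Graver basis} $\G(H)$ of an integer matrix $H$ consists of the $\sqsubseteq$-minimal nonzero integer vectors in $\ker H$. By repeatedly subtracting such vectors, any integer $u\in\ker H$ can be written as a sum of elements of $\G(H)$ that are conformal to $u$, with repetitions allowed. Every subsum of this \emph{conformal decomposition} is again conformal to $u$.

An \emph{$n$-fold matrix with parameters $d,k,\Delta\ge1$} is a matrix
\begin{equation}
    N=\begin{pmatrix}
        E_1&\cdots&E_n\\
        D_1&&\\
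        &\ddots&\\
        &&D_n
    \end{pmatrix},
    \qquad E_i\in\Z^{k\times t},\quad D_i\in\Z^{d\times t},
    \label{eq:nfold}
\end{equation}
whose entries have absolute value at most $\Delta$. Its first $k$ rows are \emph{global} and the others are \emph{local}. We use the following bounds of Eisenbrand, Hunkenschröder, and Klein.

\begin{lemma}[\cite{EHK}]
    \label{lem:graver}
    Let $\gamma=(2d\Delta+1)^d$.
    \begin{enumerate}
        \item[(a)] If an integer matrix $H$ has $d$ rows and entries of absolute value at most $\Delta$, then $\|g\|_1\le\gamma$ for all $g\in\G(H)$.
        \item[(b)] If $N$ is an $n$-fold matrix with parameters $d,k,\Delta$, then $\|g\|_1\le\gamma(2k\Delta\gamma+1)^k$ for all $g\in\G(N)$.
    \end{enumerate}
\end{lemma}

We recall how (b) follows from (a). Decompose each brick $g_i$ of $g$ conformally into elements of $\G(D_i)$ and multiply each summand by $E_i$. The products form the columns of a matrix with $k$ rows and entries bounded by $\Delta\gamma$. By minimality of $g$, the all-ones vector is in the Graver basis of this matrix. Hence there are at most $(2k\Delta\gamma+1)^k$ summands, each of norm at most $\gamma$.

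The other tool concerns mixed-integer linear programs (MILPs).

\begin{theorem}[\cite{Len,Kan}]
    A rational MILP of encoding length $S$, with $p$ integer variables and any number of continuous variables, can be solved in time $2^{p^{\O(1)}}\cdot S^{\O(1)}$.
    \label{thm:lenstra}
\end{theorem}

\section{Algorithm}
\label{sec:algorithm}

Once the global variables are fixed, a 4-block ILP optimizes a linear function over the solutions of an $n$-fold system, or equivalently over their convex hull. We would like to describe this hull by linear constraints that stay valid as the global variables move, because the bricks could then be treated as continuous. The next lemma achieves this on each residue class.

For an $n$-fold matrix $N$, a right-hand side $\beta\in\Z^{k+nd}$, and a modulus $M$, let
\[
    X(\beta)=\{x\in\Z_{\ge0}^{nt}:Nx=\beta\},\qquad
    P(\beta)=\conv\{x\in\Z_{\ge0}^{nt}:Nx\equiv\beta\pmod M\}.
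\]
The set $P(\beta)$ depends only on the residue of $\beta$ modulo $M$.

\begin{restatable}{lemma}{lemhull}
    From $d,k,\Delta$ one can compute a positive integer $M\le2^{(2dk\Delta)^{\O(dk)}}$ such that, for every $n$-fold matrix $N$ with these parameters and every $\beta\in\Z^{k+nd}$,
    \[
        \conv X(\beta)=\{x\in P(\beta):Nx=\beta\}.
    \]
    \label{lem:hull}
\end{restatable}

The proof, with an explicit formula for $M$, is in \cref{sec:hull}. To illustrate the identity, take the single equation $2x_1-3x_2=1$. Modulo $6$, it says that $x_1\equiv2\pmod3$ and that $x_2$ is odd, so $P(1)=\{x:x\ge(2,1)\}$. Imposing the equation leaves the ray from $(2,1)$ in direction $(3,2)$, which is the integer hull. The linear relaxation is a longer ray, starting at $(\frac12,0)$.

Unlike the integer hull, $P(\beta)$ is easy to write down.

\begin{lemma}
    The set $P(\beta)$ is the projection of a polyhedron with $\O(nM^{k+t})$ nonnegative variables, $\O(nM^{k+t})$ constraints, and integer coefficients of absolute value at most $M$. This description can be constructed in time polynomial in $M^{k+t}$ and the encoding length of $N$ and $\beta$.
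    \label{lem:flow}
\end{lemma}

\begin{proof}
    Let $W=\{x\in\{0,\dots,M-1\}^{nt}:Nx\equiv\beta\pmod M\}$. The nonnegative integer solutions of the congruence form the set $W+M\Z_{\ge0}^{nt}$, so $P(\beta)=\conv W+\R_{\ge0}^{nt}$.

    Split $\beta=(\beta_0,\beta_1,\dots,\beta_n)$ according to~\eqref{eq:nfold}. Build an acyclic directed multigraph on the nodes $(i,\sigma)$ with $0\le i\le n$ and $\sigma\in(\Z/M\Z)^k$. For each $i\in[n]$, each $\sigma$, and each $w\in\{0,\dots,M-1\}^t$ with $D_iw\equiv\beta_i\pmod M$, add an arc $a$ from $(i-1,\sigma)$ to $(i,\sigma+E_iw)$. Label it with the vector $w_a\in\Z^{nt}$ that equals $w$ on brick $i$ and is zero elsewhere. The label sums of the paths from $(0,0)$ to $(n,\beta_0\bmod M)$ are exactly the elements of $W$. In an acyclic graph, the unit flows between two nodes are the convex combinations of the paths between them. Hence $x\in P(\beta)$ if and only if $x\ge\sum_af_aw_a$ for some unit flow $f\ge0$ from $(0,0)$ to $(n,\beta_0\bmod M)$.
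\end{proof}

\thmmain*

\begin{proof}
    Write $B_i=BE_i$ with $B\in\Z^{m\times k}$, where $k=t$ and each $E_i$ is the identity. For later use, we note that the proof works for any given factorization of this form in which the entries of $E_i\in\Z^{k\times t}$ are bounded by $\Delta$, with $k$ as a further parameter.

    Let $N$ be the matrix~\eqref{eq:nfold} and let $M$ be given by \cref{lem:hull}. Put $x=(x_1,\dots,x_n)$ and $c=(c_1,\dots,c_n)$. Introduce the variables $y=\sum_iE_ix_i\in\Z^k$ and the affine map
    \[
        \varphi(x_0,y)=(y,\ b_1-C_1x_0,\ \dots,\ b_n-C_nx_0).
    \]
    Then \eqref{ilp:4B} becomes
    \begin{equation}
        \min\bigl\{c_0^\top x_0+c^\top x\bigm\vert Ax_0+By=b_0,\ x_0\in\Z_{\ge0}^s,\ y\in\Z^k,\ x\in X(\varphi(x_0,y))\bigr\}.
        \label{eq:rewritten}
    \end{equation}
    Of the equations $Ax_0+By=b_0$, we keep only those in a row basis of $(A\ B\ b_0)$. This takes time $m\cdot((s+k)L)^{\O(1)}$ and leaves at most $s+k+1$ equations, so $m$ plays no further role.

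    For each $r\in\{0,\dots,M-1\}^{s+k}$, we solve the following MILP, in which only $v$ is required to be integral and $P(\varphi(r))$ is described by \cref{lem:flow}:
    \begin{equation}
        \begin{aligned}
            \text{minimize}\quad&c_0^\top x_0+c^\top x\\
            \text{subject to}\quad&Ax_0+By=b_0,&&x_0\ge0,\\
            &(x_0,y)=r+Mv,&&v\in\Z^{s+k},\\
            &Nx=\varphi(x_0,y),&&x\in P(\varphi(r)).
        \end{aligned}
        \label{eq:milp}
    \end{equation}
    The map $\varphi$ has integer coefficients, so $(x_0,y)=r+Mv$ implies $\varphi(x_0,y)\equiv\varphi(r)\pmod M$ and hence $P(\varphi(x_0,y))=P(\varphi(r))$. By \cref{lem:hull}, the last line of~\eqref{eq:milp} therefore says exactly that $x\in\conv X(\varphi(x_0,y))$. A linear function has the same infimum over a set and over its convex hull. Thus the least of the values of~\eqref{eq:milp} over all $r$ is the value of~\eqref{eq:rewritten}. This includes the values $+\infty$ (infeasible) and $-\infty$ (unbounded).

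    If the value is finite, fix $r$, $v$, and $(x_0,y)$ as in a best solution found. What remains of~\eqref{eq:milp} is a linear program whose feasible region projects onto $\conv X(\varphi(x_0,y))$. Minimize lexicographically, first $c^\top x$ and then each coordinate of $x$ in turn. This amounts to $nt+1$ linear programs over faces of one polyhedron, and their minima exist because the value is finite and $x\ge0$. The resulting $x$ is an extreme point of $\conv X(\varphi(x_0,y))$, so it lies in $X(\varphi(x_0,y))$. Hence $(x_0,x)$ is an optimal solution of~\eqref{ilp:4B}.

    There are $M^{s+k}$ MILPs, each with $s+k$ integer variables and encoding length $((s+d)M^{k+t}nL)^{\O(1)}$. By \cref{thm:lenstra}, the total time is
    \[
        2^{(s+k)^{\O(1)}}\cdot M^{\O(s+k+t)}\cdot m\cdot(dnL)^{\O(1)},
    \]
    where all constants in the exponents are absolute. For $k=t$, the factor that depends on the parameters is at most $2^{(s+1)^{\O(1)}\cdot(2dt\Delta)^{\O(dt)}}$.
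\end{proof}

The rest of this section is not needed for \cref{thm:main}. To obtain \cref{thm:strong}, we shrink the numbers in the input by the usual method~\cite{KLO}, as is also done in~\cite{LL}. It uses three classical facts about a program $\min\{c^\top x\mid Qx=b,\ x\ge0\}$ with $\nu$ variables, integral data, and entries of $Q$ bounded by $\overline\Delta$ in absolute value.
\begin{itemize}
    \item The linear program can be solved with a number of operations polynomial in the encoding length of $Q$~\cite{Tar}.
    \item If $x^*$ is optimal for the linear program and the ILP is feasible, then the ILP has an optimal solution within $\ell_\infty$-distance $\rho=\nu(\nu\overline\Delta)^\nu$ of $x^*$~\cite{CGST}.
    \item Given a positive integer $U$, one can compute with $(\nu+\log U)^{\O(1)}$ operations an integer vector $\tilde c$ of encoding length $(\nu+\log U)^{\O(1)}$ such that $\tilde c^\top g$ and $c^\top g$ have the same sign for all $g\in\Z^\nu$ with $\|g\|_1\le U$~\cite{FT}.
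\end{itemize}

\thmstrong*

\begin{proof}
    Among the variables of a brick that have the same column, keep only a cheapest one, and pad the bricks to a common width with zero columns of cost zero. This takes $\O_{dm\overline\Delta}(nt)$ operations, and afterwards $t\le(2\overline\Delta+1)^{m+d}$. Write the whole program as $\min\{c^\top x\mid Qx=b,\ x\in\Z_{\ge0}^\nu\}$.

    Solve its linear relaxation. If the relaxation is infeasible, so is the ILP. If it is unbounded, then the ILP is unbounded provided it is feasible, which we test by starting again with $c=0$. So let $x^*$ be an optimal solution of the relaxation, and put $\ell_j=\max\{0,\lceil x_j^*\rceil-\rho\}$ for $j\in[\nu]$. If the ILP is feasible, it has an optimal solution with $x\ge\ell$. We may therefore substitute $x=\ell+x'$ with $x'\ge0$. The new right-hand side is $Q(x^*-\ell)$, and $\|x^*-\ell\|_\infty\le\rho$.

    By conformal decomposition, a feasible integer point is optimal unless adding some $g\in\G(Q)$ with $c^\top g<0$ keeps it feasible. By \cref{lem:graver}(a), these $g$ satisfy $\|g\|_1\le U:=(2(m+nd)\overline\Delta+1)^{m+nd}$. Replacing $c$ by $\tilde c$ thus preserves the set of optimal solutions. Now $L=\O_{dms\overline\Delta}(n^{\O(1)})$, and we run the algorithm of \cref{thm:main} with $k=m$, $B=I$, $E_i=B_i$, and $\overline\Delta$ in place of $\Delta$.
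\end{proof}

\section{From Congruences to Equations}
\label{sec:hull}

It remains to prove the structural lemma.

\lemhull*

We start from a list of integer points that satisfy $Nx=\beta$ modulo $M$ and whose average satisfies it exactly. If a row is violated, then some point overshoots in that row and another undershoots. We move part of their difference from the first point to the second, which does not change the average. The moved part is assembled from bundles of Graver elements with equal images under $N$, so the rows still to be repaired remain correct modulo a smaller number. Local rows of different bricks do not interfere with each other. The modulus therefore shrinks only $d+k$ times, however large $n$ is.

\begin{proof}[Proof of \cref{lem:hull}]
    With $\gamma$ as in \cref{lem:graver}, set
    \[
        K=\Delta\gamma(2k\Delta\gamma+1)^k,\qquad T=(2K+1)^{d+k},\qquad R=T\cdot K!,\qquad M=R^{d+k}.
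    \]
    Since $K=(2dk\Delta)^{\O(dk)}$, the modulus has the stated size. Give the $j$-th local row of every brick \emph{level} $j$, and give the $j$-th global row level $d+j$.

    \begin{claim}
        Let $e$ be a row of level $j$ and let $q$ be a positive integer. Suppose that $u\in\Z^{nt}$ satisfies $(Nu)_e\ge2qR$ and that $Nu$ is zero in all rows of level less than $j$. Then there is an integer vector $h\sqsubseteq u$ such that
        \begin{enumerate}
            \item[(i)] $(Nh)_e=qR$;
            \item[(ii)] $Nh$ is zero in all other rows of level at most $j$;
            \item[(iii)] $Nh\equiv0\pmod q$.
        \end{enumerate}
        \label{claim:exchange}
    \end{claim}

    \begin{claimproof}
        Obtain $N'$ from $N$ by replacing all rows of level at least $j$ with zero rows. Then $N'$ is an $n$-fold matrix with the same parameters, and $N'u=0$. Decompose $u$ conformally into elements of $\G(N')$. Call $Ng$ the \emph{type} of a summand $g$, and call $(Ng)_e$ its \emph{weight}. By \cref{lem:graver}(b), $\|Ng\|_\infty\le\Delta\|g\|_1\le K$. Discard the summands of weight at most $0$. The remaining ones have weights in $[K]$ and total weight at least $2qR$.

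        Consider a remaining summand $g$. If $j\le d$, then the global rows of $N'$ are zero, so by minimality $g$ is supported on a single brick. Since its weight is nonzero, this is the brick to which row $e$ belongs. If $j>d$, then $Ng$ is zero in all local rows, and $e$ is the only row of level $j$. In both cases $g$ satisfies~(ii), and its type is supported on a set of at most $d+k$ rows that depends only on $e$. Hence at most $T$ types occur.

        For each type, pack the summands of that type into as many disjoint \emph{bundles} of total weight exactly $q\cdot K!$ as possible. If the type has weight $w$, then a bundle has $q\cdot(K!/w)$ members. This number is a multiple of $q$, so $N$ maps the sum of a bundle to $0$ modulo $q$. Each type leaves less than $q\cdot K!$ weight unpacked, which is less than $qR$ over all types. The bundles thus have total weight at least $qR=T\cdot q\cdot K!$, so there are at least $T$ of them. Let $h$ be the sum of all members of $T$ bundles. It satisfies (i)--(iii), and $h\sqsubseteq u$ because it is a subsum of a conformal decomposition.
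    \end{claimproof}

    The inclusion ``$\subseteq$'' of the lemma is clear. For the converse, let $x\in P(\beta)$ satisfy $Nx=\beta$. Write $x$ as a convex combination $\sum_p\lambda_px^p$ of finitely many points $x^p\in\Z_{\ge0}^{nt}$ with $Nx^p\equiv\beta\pmod M$. For these points, the vectors $\lambda\ge0$ with $\sum_p\lambda_p=1$ and $\sum_p\lambda_pNx^p=\beta$ form a rational polytope. By convexity it suffices to treat its vertices, so we may assume that $\lambda$ is rational. After repeating points, $x$ is then the average of the list $(x^p)_p$.

    Call $(Nx^p-\beta)_e$ the \emph{error} of $x^p$ in row $e$. In each row the errors sum to zero, because $Nx=\beta$. We modify the list in rounds $j=1,\dots,d+k$, keeping its members in $\Z_{\ge0}^{nt}$ and its average equal to $x$. In round $j$ we put $q=R^{d+k-j}$ and maintain the following invariant:
    \begin{center}
        errors are zero on levels below $j$, multiples of $qR$ on level $j$,\\
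        and multiples of $q$ on levels above $j$.
    \end{center}
    It holds at the start of round~$1$, where $qR=M$.

    Suppose that some row $e$ of level $j$ has a nonzero error. Since the errors in this row sum to zero, some point $x^p$ has error at least $qR$ and some point $x^{p'}$ has error at most $-qR$. Apply Claim~\ref{claim:exchange} to $u=x^p-x^{p'}$, and replace the two points by
    \[
        x^p-h\qquad\text{and}\qquad x^{p'}+h.
    \]
    The average is unchanged. Since $h\sqsubseteq u$, both new points lie coordinatewise between the old ones, so they are nonnegative. By~(i), their errors in row $e$ move towards zero by $qR$. By~(ii), no other error of level at most $j$ changes. By~(iii), all errors remain multiples of $q$. The invariant is therefore preserved, and the sum of the absolute errors on level $j$ drops by $2qR$.

    After finitely many such exchanges, all errors on level $j$ are zero and the round ends. The errors on higher levels are multiples of $q=R^{d+k-j}$, which gives the invariant for round $j+1$. After the last round all errors are zero. Then $x$ is an average of points of $X(\beta)$, as required.
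\end{proof}

The exchanges occur only in this proof. The algorithm never performs them, so neither their number nor the length of the list affects the running time.

\section{Future Directions}

We obtained the tractability of 4-block ILPs from an explicit description of the $n$-fold integer hull: a network flow that depends only on the residue of the right-hand side, together with the original equations.

We solve the resulting MILPs with a general-purpose algorithm, although their continuous part is a flow in a graph of bounded width with side constraints. It would be interesting to exploit this structure and reach the near-linear dependence on $n$ of~\cite{KLL} by equally simple means.

A second question concerns separable convex objectives. Conformal exchanges never increase the total cost of a list under such an objective~\cite{Lig}, so the argument of \cref{sec:hull} is compatible with them. The formulation in \cref{lem:flow}, however, records only the average of the list and so captures only linear costs. Is there a comparably simple formulation for the convex case?

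\end{document}
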